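# Proportional Participatory Budgeting without Strategic Submission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a project submission game, proposers choose which of their projects enter a participatory budgeting election, so as to maximize their own funding. Under the standard proportional rules, such games may have no pure equilibria. We show that the incentive to withhold projects can be removed at the price of a constant factor in proportionality. For arbitrary costs and additive utilities, we give a randomized rule, running in expected polynomial time, under which submitting everything maximizes each proposer's expected funding. Each of its outcomes is feasible and lies in the $O(1)$-core up to one project. The rule must know who submitted each project, it may leave money unspent, and our constant is large. We prove that both a loss in proportionality and the knowledge of ownership are necessary, even in approval-based multiwinner elections. For general costs and utilities, so is randomization.

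## 1 Introduction

Participatory budgeting (PB) has two stages. Local groups propose projects, and then the residents vote on which of them the city should pay for. Proportional rules promise each group of residents a fair share of the budget, but only with respect to the projects on the ballot. Proposers who care about their own funding may prefer to keep some projects off it.

As an example, take a town with a budget of €600 000 and two equally populous districts, North and South. Two associations, LINK and PLAY, can propose any number of projects of the kinds shown in Table 1. Voters count the funded projects that they approve. The town wants an outcome in the core: no group of voters should be able to make all its members better off using only its share of the budget.

*Table 1: The projects available to LINK and PLAY.*

| Project | Owner | Cost (€) | Approved by |
|---|---|---|---|
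| Bench | LINK | 100 | North |
| Bus connection | LINK | 3 000 | Everyone |
| Northern playground | LINK | 2 000 | North |
| Southern playground | PLAY | 2 000 | South |

If everything is submitted, North's share buys 3 000 benches and South's share buys 150 playgrounds. The only way to match both numbers is to fund exactly these projects, so LINK gets €300 000. Now suppose that LINK hides the benches. Each district is still owed 150 projects, and one of them must get 200, or else the whole town would prefer 200 bus connections. A short calculation shows that every such outcome gives LINK at least €400 000. So every rule that selects from the core rewards LINK for hiding its most cost-effective idea.

Faliszewski et al. [10] introduced *project submission games* to study such behavior. They showed that pure equilibria may fail to exist under BasicAV, Phragmén, and the Method of Equal Shares (MES), and that their existence is hard to decide. In the multiwinner setting, BasicAV makes it dominant to submit everything, but none of the proportional rules that they examined even guarantees an equilibrium. We ask whether a proportional rule can be *submission-proof*, meaning that withholding projects never helps. Our assumptions are as follows:

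1. As in [10], costs are fixed, and voters evaluate each project truthfully and independently of what else is submitted.
2. The rule may randomize, and proposers maximize their expected funding. Feasibility and proportionality must hold for every realization. The rule need not spend the whole budget.
3. The rule may see who submitted each project, and each proposer has a single identity.

Our main result (Theorem 4.2) is a submission-proof rule whose outcomes lie in the $O(1)$-core up to one project, for arbitrary costs and additive utilities. In multiwinner elections it also gives a constant approximation of EJR+. In every equilibrium, these guarantees hold with respect to all the projects that *could* have been submitted. The theorem makes three concessions, and we show that none of them can be dropped.

- **Approximation.** No submission-proof rule guarantees 1.01-EJR+ or the 1.01-core, even in multiwinner elections with two proposers (Theorem 5.1).
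- **Ownership.** A submission-proof rule that ignores ownership cannot achieve any constant factor, even in multiwinner elections and even if it randomizes (Theorem 5.2).
- **Randomization.** With general costs and additive utilities, a deterministic submission-proof rule cannot achieve any constant factor (Theorem 5.3).

Our constant is in the millions and we have not optimized it, so the theorem settles the order of the loss and is not a proposal for practice. For approval utilities and realistic budgets, the simple logarithmic rule of Proposition 4.1 has the better guarantee. Related work appears in Section 6.

## 2 Preliminaries

An *election* $E=(C,V,B)$ consists of a set $C$ of $m$ projects, a set $V$ of $n$ voters, and a budget $B\in\mathbb N$. Each project $c$ has a positive integer cost, $\mathrm{cost}(c)$, and gives each voter $v$ a rational utility $u_v(c)\ge 0$. Costs and utilities extend additively to sets, and linearly to vectors $x\in[0,1]^C$. A set $W\subseteq C$ is *feasible* if $\mathrm{cost}(W)\le B$. We write
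$$u_v^*(A)=\max_{c\in A}u_v(c),\qquad u_v^*(\emptyset)=0,\qquad u_v^*=u_v^*(C),\qquad z^+=\max\{z,0\}.$$

In the *approval* setting all utilities are 0 or 1. Additive utilities also cover the case where an approved project is worth its cost. The *multiwinner* setting is the approval setting with unit costs, and there we write $k$ for $B$.

**Proportionality.** Let $W$ be feasible and let $\alpha\ge1$.

- $W$ is in the *$\alpha$-core* (up to one project) if there is no nonempty $S\subseteq V$ and $T\subseteq C$ with $\mathrm{cost}(T)\le |S|B/n$ and $u_v(T)>\alpha\,(u_v(W)+u_v^*)$ for all $v\in S$. Up to a factor of two in $\alpha$, this is the notion of Munagala et al. [17].
- In the multiwinner setting, $W$ satisfies *$\alpha$-EJR+* if there is no project $c\notin W$, integer $h\ge1$, and group of at least $\alpha hn/k$ voters who all approve $c$ and all have $u_v(W)<h$ [5].

Our rules satisfy a stronger condition. For $Z\subseteq V$, with $0/0=0$, let
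$$R_Z(c,W)=\sum_{v\in Z}\frac{u_v(c)}{u_v^*+u_v(W)}.$$
In the approval setting, for $c\notin W$, the value $R_V(c,W)$ is the increase in the score of proportional approval voting (PAV) caused by adding $c$.

**Definition 2.1.** A feasible set $W$ is *$\alpha$-proportional* if $R_V(c,W)<\alpha n\,\mathrm{cost}(c)/B$ for each $c\in C\setminus W$.

**Observation 2.2.** *An $\alpha$-proportional set is in the $(\alpha+1)$-core. In the multiwinner setting it satisfies $\alpha$-EJR+.*

*Proof.* If $S$ and $T$ violate the $(\alpha+1)$-core, then $u_v(T\setminus W)>\alpha(u_v^*+u_v(W))$ for all $v\in S$. Hence $\sum_{c\in T\setminus W}R_V(c,W)>\alpha|S|\ge\alpha n\,\mathrm{cost}(T)/B$, a contradiction. A violation of $\alpha$-EJR+ gives $R_V(c,W)\ge(\alpha hn/k)/h=\alpha n/k$. ∎

## 3 Project Submission Games

A *project submission game* (PSG) is an election whose projects are partitioned among proposers $P_1,\dots,P_\ell$. A strategy of $P_i$ is a nonempty set $s_i\subseteq P_i$. A profile $\mathbf s=(s_1,\dots,s_\ell)$ induces the election $E(\mathbf s)$, which contains only the submitted projects.

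A *rule* receives $E(\mathbf s)$ and the sets $s_1,\dots,s_\ell$, and outputs a possibly random feasible set $W$ of submitted projects. It knows nothing about the remaining projects. The payoff of $P_i$ is $\pi_i(\mathbf s)=\mathbb E[\mathrm{cost}(W\cap s_i)]$. A rule is *blind* if the distribution of its output depends only on $E(\mathbf s)$. All the rules studied in [10] are blind. A rule *guarantees* a property if, for every $\mathbf s$, its output has this property in $E(\mathbf s)$ with probability 1.

**Definition 3.1.** A rule is *submission-proof* if $\pi_i(\mathbf s_{-i},s_i)\le\pi_i(\mathbf s_{-i},s_i')$ in every PSG, for every $i$, every $\mathbf s_{-i}$, and all strategies $s_i\subseteq s_i'$.

Equivalently, submitting all one's projects is a dominant strategy in every PSG. In particular, a pure equilibrium always exists, and proposers need no information about the votes or about each other to play it.

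## 4 A Submission-Proof Proportional Rule

We begin with a simple rule for the approval setting, which adapts an idea from online committee elections [6]. Let $H(t)=1+\frac12+\dots+\frac1t$.

**Proposition 4.1.** *In the approval setting with arbitrary costs, there is a deterministic submission-proof rule that guarantees $H(B)$-proportionality.*

*Proof.* Let $\mathrm{PAV}(W)=\sum_vH(u_v(W))$ and $\lambda=nH(B)/B$. Start with $W=\emptyset$. For $i=1,\dots,\ell$, add to $W$ a most expensive set $X\subseteq s_i$ such that $\mathrm{PAV}(W\cup X)-\mathrm{PAV}(W)\ge\lambda\,\mathrm{cost}(X)$.

The set $W$ before the turn of $P_i$ does not depend on $s_i$, so the rule is submission-proof. If an unfunded $c\in s_i$ had $R_V(c,W)\ge\lambda\,\mathrm{cost}(c)$ at the end, then by submodularity $X\cup\{c\}$ would have qualified in this turn. Finally, $\lambda\,\mathrm{cost}(W)\le\mathrm{PAV}(W)\le nH(\mathrm{cost}(W))$. As $H(t)/t$ is strictly decreasing, $\mathrm{cost}(W)\le B$. ∎

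We do not claim that this rule is efficient. It loses a logarithmic factor because voters may pay for poor projects first, and then pay again for better and better ones. Our main theorem removes this loss.

**Theorem 4.2.** *Let $\alpha=5\cdot10^6$. For PSGs with arbitrary costs and additive utilities, there is a randomized rule, running in expected polynomial time, that is submission-proof and guarantees $\alpha$-proportionality. Moreover, submitting an additional project of cost at most $B/2$ strictly increases the payoff of its proposer.*

**Corollary 4.3.** *Under this rule, in every pure or mixed Nash equilibrium all projects of cost at most $B/2$ are submitted. With probability 1, the outcome is $\alpha$-proportional in the election that contains all the projects of all the proposers.*

*Proof.* A strategy that omits such a project is strictly dominated by submitting everything. Adding the remaining projects to the election can only increase $u_v^*$, and each of them satisfies $R_V(c,W)\le n<\alpha n\,\mathrm{cost}(c)/B$. ∎

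To avoid paying for poor projects, a rule needs an estimate of the utility that each voter can attain. Yet no proposer may profit from lowering this estimate. So we give the proposers random roles. *Scouts* determine the estimate and receive nothing. *Suppliers* are paid for reaching it. *Claimants* are paid for what they offer beyond it. The suppliers may be unable to match the scouts, so we repeat the process for the voters left behind.

For the rest of this section, fix a profile. The rule first discards all projects that cost more than $B/2$. As in the proof above, this does not affect $\alpha$-proportionality. From now on, $C$, $m$, $u_v^*$ and the (possibly empty) sets $s_i$ refer to the remaining submitted projects. We measure costs by the *weights*
$$w(c)=\kappa n\,\mathrm{cost}(c)/B,\qquad\kappa=250\,000.$$
Thus $W$ is feasible if and only if $w(W)\le\kappa n$.

### 4.1 Levels and Claims

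The first lemma ignores incentives. It uses local search, as in [3, 9].

**Lemma 4.4.** *Given $Z\subseteq V$ and $A\subseteq C$, one can find in polynomial time a set $X\subseteq A$ with $w(X)\le5|Z|$ and $R_Z(c,X)\le w(c)$ for all $c\in A\setminus X$.*

*Proof.* Assume that $Z$ and $A$ are nonempty, as otherwise $X=\emptyset$ works. Start with $X=X_0=\{c\in A:w(c)\le|Z|/|A|\}$. As long as possible, add a project $c\in A\setminus X$ with $R_Z(c,X)>w(c)$, or remove a project $c\in X\setminus X_0$ with $R_Z(c,X)<w(c)/4$.

Consider the potential $\sum_v\ln(u_v^*+u_v(X))-w(X)/2$, where the sum is over $v\in Z$ with $u_v^*>0$. We have $\ln(1+\rho)\ge\rho\ln2$ on $[0,1]$ and $-\ln(1-\rho)\le2\rho\ln2$ on $[0,\frac12]$. Hence each step raises the potential by more than $w(c)/7>|Z|/(7|A|)$. The total rise is at most $|Z|\ln(1+|A|)$, so there are polynomially many steps. At the end, $w(X)\le w(X_0)+4\sum_{c\in X}R_Z(c,X)\le5|Z|$. ∎

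Now fix a set of voters $U$ and a price $\lambda>0$. For $A\subseteq C$, let $x\in[0,1]^A$ maximize
$$\sum_{v\in U:\,u_v^*(A)>0}\ln\big(u_v^*(A)+u_v(x)\big)-\lambda w(x).$$
The *level* of $v\in U$ is $t_v(A)=u_v^*(A)+u_v(x)$. By strict concavity, it does not depend on the choice of $x$. The first-order condition says that for all $x'\in[0,1]^A$,
$$\sum_{v:\,t_v(A)>0}\frac{u_v(x')-u_v(x)}{t_v(A)}\le\lambda\big(w(x')-w(x)\big).\tag{1}$$
Taking $x'=0$ gives $\lambda w(x)\le|U|$. Also, $\sum_vu_v(c)/t_v(A)\le\lambda w(c)$ whenever $x_c<1$.

After scaling so that $u_v^*(A)=1$, positive levels lie in $[1,|A|+1]$, where the logarithm is strongly concave. So solving the program to inverse-polynomial accuracy approximates all the levels. We fix a deterministic polynomial-time algorithm that reads only $U$, $\lambda$, and $A$, and returns rationals $\hat t_v(A)$ with
$$\tfrac23\,t_v(A)\le\hat t_v(A)\le t_v(A).$$
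For each project $c$, let $a_v(c)=\min\{1,u_v(c)/\hat t_v(A)\}$. If $\hat t_v(A)=0$, this means 1 when $u_v(c)>0$ and 0 otherwise. The *claim* of a set of projects $P$ against $A$ is
$$g(P\mid A)=\min_{z\in[0,1]^U}\ \sum_{v\in U}z_v+\sum_{c\in P}\Big(\sum_{v\in U}(1-z_v)\,a_v(c)-3\lambda w(c)\Big)^+ .$$
This is the value of a linear program. It is at most $|U|$, and it does not decrease when $P$ grows.

The next lemma is the key to the construction. It bounds the sum of all claims that proposers have against one another, however many proposers there are.

**Lemma 4.5.** *If $A$ is the disjoint union of $A_1,\dots,A_q$, then $\sum_{i=1}^q g(A_i\mid A\setminus A_i)\le6|U|$.*

*Proof.* Write $t_v=t_v(A)$ and let $x$ be optimal for $A$. Voters with $t_v=0$ value no project of $A$, so we ignore them. Fix $i$. Write $t_v'=t_v(A\setminus A_i)$, let $x'$ be optimal for $A\setminus A_i$, and let $y$ be the restriction of $x$ to $A\setminus A_i$. Define
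$$\rho_v=\frac{t'_v}{t_v},\qquad\beta_v=\frac{u_v^*(A)-u_v^*(A\setminus A_i)+u_v(x-y)}{t_v}\in[0,1],\qquad\beta=\sum_v\beta_v .$$
If $\rho_v=0$, then $\beta_v=1$ and $u_v(y)=u_v(x')=0$.

Apply (1) to $A$ with the test point $x'+(x-y)$, and to $A\setminus A_i$ with the test point $y$. Adding the two inequalities gives
$$\sum_{v:\,\rho_v>0}\big(u_v(y)-u_v(x')\big)\Big(\frac1{t_v'}-\frac1{t_v}\Big)\le0 .$$
Since $u_v(y)-u_v(x')=(1-\beta_v-\rho_v)\,t_v$, the term of voter $v$ equals $(1-\beta_v)(1-\rho_v)^2/\rho_v-\beta_v(1-\rho_v)$. Therefore
$$\sum_{v:\,\rho_v>0}(1-\beta_v)\frac{(1-\rho_v)^2}{\rho_v}\le\beta .$$
Let $Z=\{v:\rho_v\le\frac12\}$. As $(1-\rho)^2/\rho\ge\frac12$ on $(0,\frac12]$, we obtain $\sum_{v\in Z}(1-\beta_v)\le2\beta$, and so $|Z|\le3\beta$.

To bound the claim, let $z$ be the indicator of $Z$. For $v\notin Z$ we have $\hat t_v(A\setminus A_i)>t_v/3$, so $a_v(c)\le3u_v(c)/t_v$. Thus the term of a project $c\in A_i$ is zero unless $x_c=1$, and in any case it is at most $3x_c\sum_vu_v(c)/t_v$. These bounds sum to at most $3\beta$. Hence $g(A_i\mid A\setminus A_i)\le6\beta$.

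Finally, fix $v$ and sum $\beta_v$ over all $i$. The value $u_v^*(A\setminus A_i)$ is below $u_v^*(A)$ for at most one $i$, so this sum is at most $(u_v^*(A)+u_v(x))/t_v=1$. ∎

### 4.2 Drafts

We next build a random set of projects, the *draft*, which is always proportional but respects the budget only in expectation. Each proposer also gets a *charge*, an upper bound on the weight of their projects in the draft.

Let $J=\lceil4\ln\ell\rceil$ and $p_j=\frac1{28}(\frac67)^{j-1}$, so that $\sum_jp_j<\frac14$. In a *pass*, each proposer independently receives one role. They are a claimant with probability $\frac12$. For each $j\le J$, they are a scout of round $j$ with probability $p_j$, and a supplier of round $j$ with probability $p_j$. Otherwise they are idle. Scouts and idle proposers have charge 0.

**Rounds.** Let $U_1=V$. Round $j=1,\dots,J$ uses the voters $U=U_j$ and the price $\lambda=p_j$, and proceeds as follows.

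1. Let $G_j$ be the set of projects of this round's scouts. Compute $\hat t^{\,j}_v=\hat t_v(G_j)$ and the corresponding numbers $a_v^j(c)$. Define $F(x)=\sum_{v\in U_j}\min\{1,a_v^j(x)\}$, where $a_v^j(x)=\sum_ca^j_v(c)x_c$.
2. Let $Y_j$ be the set of projects of this round's suppliers. Start with $y=0$ and process the suppliers in the order of their indices. For supplier $P_i$, find $x\in[0,1]^{s_i}$ that maximizes $w(x)$ subject to $F(y+x)-F(y)\ge p_jw(x)/24$, and add $x$ to $y$.
3. Fund each $c\in Y_j$ independently with probability $y_c$, and call the resulting set $X_j$. The charge of supplier $P_i$ is $w(X_j\cap s_i)$.
4. A voter $v\in U_j$ *retires* if $u_v^*(Y_j)+u_v(X_j)\ge\hat t^{\,j}_v/8$. The other voters of $U_j$ form $U_{J'}$ with $J'=j+1$.

**Claimants.** After the last round, we treat each claimant $P_i$ separately. Let $g_{ij}$ be the claim of $s_i$ against $G_j$ in round $j$, and let $z^j$ attain it. Define
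$$Z_i=U_{J+1}\cup\bigcup_j\{v\in U_j:z^j_v\ge\tfrac12\},\qquad D_i=\Big\{c\in s_i:\sum_j\sum_{v\in U_j}(1-z_v^j)\,a_v^j(c)>w(c)\Big\}.$$
Fund $D_i$, together with the set given by Lemma 4.4 for $Z_i$ and $s_i$. The charge of $P_i$ is $10\sum_jg_{ij}+5|U_{J+1}|$.

A pass takes polynomial time once its random choices are made. In particular, step 2 is a linear program in which $y$ affects only the right-hand sides. With vertex solutions, bit lengths therefore grow additively from one supplier to the next.

A draft consists of two passes, coupled so that each proposer is a claimant in exactly one of them. To do so, each proposer flips a fair coin to choose this pass, and in the other pass takes each scout or supplier role of round $j$ with probability $2p_j$. The draft is the union of everything funded. The total charge of $P_i$ is denoted by $\chi_i$.

By the *history* of round $j$ we mean the scouts, suppliers, and coin flips of the earlier rounds of the same pass. The history determines $U_j$. Conditioned on it, the roles of the remaining proposers are still independent, with the same relative probabilities.

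**Lemma 4.6.** *We have $\mathbb E|U_j|\le(\frac34)^{j-1}n$ for $j=1,\dots,J+1$.*

*Proof.* Condition on the history of round $j\le J$ and drop the index $j$. Call $v\in U$ *lucky* if $t_v(Y)\ge t_v(G)$. The sets $G$ and $Y$ are exchangeable, so the expected number of lucky voters is at least $|U|/2$.

Now fix $G$ and $Y$. Let $x^*$ be the optimum that defines the levels $t_v(Y)$, and let $y$ be the final vector of step 2. Put $e=(x^*-y)^+$ and let $e^i$ be its restriction to $s_i$. The function $F$ has diminishing returns: for $e'\ge0$, the gain $F(y'+e')-F(y')$ is nonincreasing in $y'$. Hence $F(y+e^i)-F(y)\le\lambda w(e^i)/24$, as otherwise $e^i$ could have been added in the turn of $P_i$. Summing over the suppliers and using diminishing returns again,
$$F(y+e)-F(y)\le\lambda w(x^*)/24\le|U|/24.\tag{2}$$

A voter with $u_v^*(Y)\ge\hat t_v/8$ always retires. For any other lucky voter, $a_v(c)=u_v(c)/\hat t_v<\frac18$ for all $c\in Y$, and
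$$a_v(x^*)=\big(t_v(Y)-u_v^*(Y)\big)/\hat t_v>\tfrac78 .$$
If such a voter has $a_v(y)<\frac12$, they contribute more than $\frac38$ to the left side of (2). So this happens for at most $|U|/9$ voters.

If instead $\mu=a_v(y)\ge\frac12$, then $a_v(X)$ has mean $\mu$ and variance at most $\mu/8$. By Cantelli's inequality,
$$\Pr\big[a_v(X)<\tfrac18\big]\le\Pr\big[a_v(X)\le\tfrac\mu4\big]\le\frac{\mu/8}{\mu/8+9\mu^2/16}\le\frac4{13}.$$
Thus the voter retires with probability at least $\frac9{13}$. In expectation, at least $\frac9{13}(\frac12-\frac19)|U|>|U|/4$ voters retire. ∎

**Lemma 4.7.** *The draft $W$ and the charges have the following properties:*

*(a) always, $w(W\cap s_i)\le\chi_i=O(n(m+J+1))$;*

*(b) always, $R_V(c,W)\le17w(c)$ for all $c\in C\setminus W$;*

*(c) $\mathbb E\chi_i$ does not decrease when $s_i$ grows and the other strategies stay fixed;*

*(d) $\sum_i\mathbb E\chi_i\le24\,202\,n$.*

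*Proof.* (a) The upper bound on $\chi_i$ is immediate, and for suppliers so is the lower bound. For a claimant, split $\sum_jg_{ij}=g'+g''$, where $g'=\sum_{j,v}z_v^j$ and $g''$ is the sum of the project terms. Then $|Z_i|\le|U_{J+1}|+2g'$. Since $\sum_j3p_j<\frac34$, each $c\in D_i$ contributes at least $w(c)/4$ to $g''$. The funded weight is thus at most $4g''+10g'+5|U_{J+1}|$, which is at most the charge.

(b) Let $c\in s_i\setminus W$, and consider the pass in which $P_i$ is a claimant. By Lemma 4.4, $R_{Z_i}(c,W)\le w(c)$. Each voter $v\notin Z_i$ retired in some round $j$ and has $z_v^j<\frac12$. The denominator $u_v^*+u_v(W)$ is at least $\hat t^{\,j}_v/8$ and at least $u_v(c)$, so
$$\frac{u_v(c)}{u_v^*+u_v(W)}\le8a_v^j(c)\le16(1-z_v^j)\,a^j_v(c).$$
As $c\notin D_i$, these voters contribute at most $16w(c)$ in total.

(c) Fix the roles in a pass. If $P_i$ is a claimant, the rounds never read $s_i$, and each claim $g_{ij}$ is monotone in $s_i$. If $P_i$ is a supplier, nothing before their turn reads $s_i$. Their expected charge, given the state before this turn, is the optimum of the program in step 2, which is monotone in $s_i$. In the other roles the charge is 0.

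(d) Condition on the history of round $j$. Summing the constraints of step 2 gives $w(y)\le24F(y)/p_j\le24|U_j|/p_j$, which bounds the suppliers' expected charges.

For a proposer $P_i$ with no role in the earlier rounds, the set $G_j\setminus s_i$ is independent of the role of $P_i$. Hence
$$\mathbb E\big[\mathbf 1_{\{P_i\text{ is a claimant}\}}\,g(s_i\mid G_j)\big]=\frac1{2p_j}\,\mathbb E\big[\mathbf 1_{\{P_i\text{ is a scout of round }j\}}\,g(s_i\mid G_j\setminus s_i)\big].$$
By Lemma 4.5, the right sides sum to at most $3|U_j|/p_j$.

By Lemma 4.6, we have $\sum_j\mathbb E|U_j|/p_j\le28n\sum_{j\ge1}(\frac78)^{j-1}=224n$ and $\mathbb E|U_{J+1}|\le n/\ell$. So the expected total charge of one pass is at most $(24+10\cdot3)\cdot224n+5n=12\,101\,n$. ∎

### 4.3 From Drafts to Feasible Outcomes

We cannot simply reject expensive drafts, because a proposer could influence which drafts are rejected. Instead, we reject them and then top up each proposer's expected funding to a monotone target. A small bonus absorbs the sampling error, which makes submission-proofness exact.

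*Proof of Theorem 4.2.* **Construction:** Define
$$b(d)=\frac n\ell\cdot\frac d{d+1},\qquad\eta=\frac n{\ell(m+2)^2},\qquad\gamma=\min\Big\{\frac{\kappa n}B,\frac\eta2\Big\}.$$
Draw $2M$ independent drafts, and let $\bar\chi_i$ be the average charge of $P_i$. Call the sample *accurate* if $|\bar\chi_i-\mathbb E\chi_i|\le\eta/8$ for all $i$. By Lemma 4.7(a) and Hoeffding's inequality, we can choose $M$ polynomial in $m$, $\ell$, and $\log B$ so that the sample is inaccurate with probability at most $\gamma/(3\kappa n)$.

If $\sum_i\bar\chi_i>\kappa n/10$, output the set given by Lemma 4.4 for $V$ and $C$. By Lemma 4.7(d), this never happens for an accurate sample.

Otherwise, keep the $M$ drafts of smallest weight. Let $e_i$ be the average of $w(W\cap s_i)$ over the kept drafts $W$. Then $e_i\le2\bar\chi_i$, so the *target*
$$\tau_i=\min\{w(s_i),\ 2\bar\chi_i+b(|s_i|)\}$$
is at least $e_i$. Let $\zeta_i=(\tau_i-e_i)/(w(s_i)-e_i)$, with $0/0=0$. Pick a kept draft $W$ uniformly at random, and add each project $c\in s_i\setminus W$ with probability $\zeta_i$.

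We correlate these additions by dependent rounding [22]. While two probabilities are fractional, move them at random in opposite directions until one of them reaches 0 or 1, preserving their weighted sum and both expectations. Round the last fractional probability on its own. The added weight then exceeds its expectation by at most the weight of one project, which is at most $\kappa n/2$.

The whole rule runs in expected polynomial time.

**Correctness:** First we check feasibility. The set from Lemma 4.4 has weight at most $5n$. A kept draft has weight at most $2\sum_i\bar\chi_i\le\kappa n/5$, since at least $M$ drafts are as heavy. As $\zeta_iw(s_i)\le\tau_i$, the expected added weight is at most $\sum_i\tau_i\le\kappa n/5+n$. The total is therefore at most $0.9\kappa n+n\le\kappa n$.

Adding projects preserves Lemma 4.7(b), and $17\kappa<\alpha$. So every output is $\alpha$-proportional.

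It remains to check the incentives. Discarded projects do not affect the rule. Let $\mathbf s'$ arise from $\mathbf s$ by adding to $s_i$ a project $c$ of cost at most $B/2$. In what follows, $\eta$, $\gamma$, and $\mathbb E\chi_i$ refer to $\mathbf s$. The values of $\eta$ and $\gamma$ for $\mathbf s'$ are no larger.

Given an accurate sample, the expected funded weight of $P_i$ is exactly $e_i+\zeta_i(w(s_i)-e_i)=\tau_i$. Under $\mathbf s$, this is at most
$$\tau^+=\min\{w(s_i),\ 2\mathbb E\chi_i+b(|s_i|)+\eta/4\}.$$
We have $b(|s_i|+1)\ge b(|s_i|)+\eta$ and $w(c)\ge\kappa n/B$. So, by Lemma 4.7(c), an accurate sample under $\mathbf s'$ gives a target of at least
$$\min\{w(s_i)+w(c),\ 2\mathbb E\chi_i+b(|s_i|)+3\eta/4\}\ge\tau^++\gamma .$$
The funded weight always lies in $[0,\kappa n]$, so inaccurate samples shift these bounds by at most $\gamma/3$. The expected funded weight of $P_i$ is thus at most $\tau^++\gamma/3$ under $\mathbf s$, and at least $\tau^++2\gamma/3$ under $\mathbf s'$. Adding projects one at a time completes the proof. ∎

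## 5 Limits of Submission-Proofness

We now justify the three concessions. The first result carries the example from Section 1 over to unit costs. It applies to all rules, including randomized ones that see ownership.

**Theorem 5.1.** *No submission-proof rule guarantees 1.01-EJR+, even for multiwinner PSGs with two proposers. Moreover, there is such a PSG in which, under every rule that guarantees 1.01-EJR+, every pure or mixed equilibrium violates this property with positive probability in the election containing all the projects. The same holds for the 1.01-core.*

*Proof.* **Construction:** Let $k=2K$ for a large $K$. There are two classes of voters, $V_1$ and $V_2$, of equal size. There are four types of projects, with $k+1$ projects of each type. A type is described by a set $I$ of classes and a number $d$:

| Type | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $I$ | $\{1\}$ | $\{1,2\}$ | $\{1\}$ | $\{2\}$ |
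| $d$ | 120 | 2 | 3 | 3 |

We choose the ballots so that a uniformly random voter of $V_j$ approves the projects independently, each with probability $d/120$ if $j\in I$ and 0 otherwise. Proposer $P_1$ owns types 1, 2, and 3, and $P_2$ owns type 4.

**Correctness:** Let an outcome $W$ contain $x_\tau K$ projects of type $\tau$, so that $\sum_\tau x_\tau\le2$. Put
$$q_1=120x_1+2x_2+3x_3,\qquad q_2=2x_2+3x_4 .$$
By Chebyshev's inequality, all but an $o(1)$ fraction of $V_j$ have utility $K(q_j\pm o(1))/120$, uniformly in $W$, as $K\to\infty$.

Suppose that $W$ has either of the two properties in an election that contains all the projects of a type $(I,d)$. We claim that for large $K$,
$$\max_{j\in I}q_j\ge0.99\,|I|\,d.\tag{3}$$
Otherwise, let $h=K|I|d/120$. Almost all voters of the classes in $I$ have utility at most $(0.99+o(1))h$. An unfunded project of this type is approved by $(1-o(1))hn/k$ of them. Also, $(1-o(1))|I|K$ projects of this type give almost all of them utility $(1-o(1))h$, and these voters can afford such a set. Since $1.01\cdot0.99<1$, both properties fail.

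In the election with all the projects, (3) gives $q_1\ge118.8$ and $q_2\ge2.97$. As $2x_2+3x_3\le6$, we get $x_1\ge0.94$, and so $x_2+x_4\le1.06$. Then $x_4=q_2-2(x_2+x_4)\ge0.85$. Hence $P_1$ gets at most $1.15K$.

Now let $P_1$ submit only types 2 and 3, and let $P_2$ submit anything. By (3), $q_1\ge2.97$ and $\max\{q_1,q_2\}\ge3.96$. If $q_1\ge3.96$, then $x_2+x_3\ge1.32$. Otherwise $6.93\le q_1+q_2\le x_2+6$, so $3(x_2+x_3)=q_1+x_2\ge3.9$. Thus $P_1$ can always secure $1.3K$, and gets at least this much in every equilibrium. Both statements follow. ∎

Next, we show that the rule has to know who submitted what.

**Theorem 5.2.** *For each positive integer $\alpha$, no blind submission-proof rule guarantees $\alpha$-EJR+ or the $\alpha$-core in the multiwinner setting. This holds even for randomized rules and PSGs with at most two proposers.*

*Proof.* Suppose that there is such a rule. Consider nonempty project sets $C\subseteq C'$. Let $x$ and $x'$ give the funding probabilities of the projects in the two elections, and let $\sigma$ and $\sigma'$ be the expected outcome sizes. We first show that
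$$\sum_{c\in C}(x'_c-x_c)^+\le\sigma'-\sigma.\tag{4}$$
Let $D=\{c\in C:x_c>x'_c\}$. If $D\neq\emptyset$, give $D\cup(C'\setminus C)$ to one proposer and all remaining projects to another. The first proposer does not gain by withholding $C'\setminus C$, so $\sum_{c\in D}(x_c-x_c')\le\sum_{c\in C'\setminus C}x'_c$. This also holds if $D=\emptyset$, and it is equivalent to (4).

**Construction:** Let $r=33\alpha$, $L=64\alpha r^2$, $d=2L^L$, and $n=k=2rd$. We add projects in $L$ steps, grouped into $64\alpha r$ phases of $r$ consecutive steps. At the start of each phase, all voters become *active*.

In step $j$, let $b_j=L^j$. For each set of $b_j$ active voters, add $k$ projects approved by exactly these voters. Let $x^j$ give the funding probabilities in the resulting election. Then deactivate a set $Q_j$ of $d$ active voters, chosen as follows.

Call a project of step $j$ *heavy* if more than $2b_j/r$ of its supporters are in $Q_j$. At least $n/2$ voters are active. So, for a uniformly random $Q_j$, the number of a project's supporters in $Q_j$ is hypergeometric, with mean and variance at most $b_j/r$. By Chebyshev's inequality, the project is heavy with probability at most $r/b_j\le1/(64\alpha r)$. We can therefore choose $Q_j$ so that the heavy projects have total $x^j$-value at most $k/(64\alpha r)=d/(32\alpha)$.

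**Correctness:** By (4), the expected outcome size never decreases. Hence in some phase it grows by at most $k/(64\alpha r)=d/(32\alpha)$ between the first and the last step. Let $W$ be the random outcome after the last step of this phase, and let $j$ be any step of the phase.

Any $b_j$ voters of $Q_j$ approve $k$ common projects. Under either guarantee, one of them has utility at least $b_j/\alpha-1\ge b_j/(2\alpha)$. So at least $d-b_j\ge d/2$ voters of $Q_j$ have this utility, and the total utility of $Q_j$ is at least $db_j/(4\alpha)$.

We bound its expectation from above. Let $N_j$ be the expected number of projects of step $j$ in $W$.

- Projects of the later steps of the phase contribute nothing.
- Projects of earlier steps contribute at most $kb_j/L\le db_j/(16\alpha)$.
- By (4), heavy projects of step $j$ contribute at most $2\cdot\frac d{32\alpha}\cdot b_j=db_j/(16\alpha)$.
- The other projects of step $j$ contribute at most $2b_jN_j/r$.

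It follows that $N_j\ge rd/(16\alpha)=k/(32\alpha)$. Summing over the $33\alpha$ steps of the phase gives $\mathbb E|W|>k$, a contradiction. ∎

Finally, randomization is needed in the generality of Theorem 4.2.

**Theorem 5.3.** *For each positive integer $\alpha$, no deterministic submission-proof rule guarantees the $\alpha$-core for arbitrary costs and additive utilities, even with one proposer and one voter.*

*Proof.* Let $k=2\alpha+1$, $N=(k+1)^{k+3}$, and $B=kN$. The proposer owns $k+1$ batches of $k$ projects. Each project of batch $j$ has utility $k^j$ and cost $N-(k+1)^j$. A set is feasible if and only if it has at most $k$ projects. Let $W_j$ be the outcome when batches $1,\dots,j$ are submitted.

If $W_j$ contained no project of batch $j$, its utility would be at most $k^j$. Batch $j$ has utility $k^{j+1}>\alpha(k^j+k^j)$, so it would violate the $\alpha$-core. Hence $W_j$ contains such a project, and $\mathrm{cost}(W_j)\le|W_j|N-(k+1)^j$.

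On the other hand, for $j\ge2$ we have
$$\mathrm{cost}(W_{j-1})\ge|W_{j-1}|N-k(k+1)^{j-1}>|W_{j-1}|N-(k+1)^j .$$
Submission-proofness requires $\mathrm{cost}(W_j)\ge\mathrm{cost}(W_{j-1})$, which forces $|W_j|>|W_{j-1}|$. So $|W_{k+1}|\ge k+1$, and $W_{k+1}$ is not feasible. ∎

## 6 Related Work

Our model is that of Faliszewski et al. [10], extended to additive utilities and to rules that randomize and see ownership. Other work on proposers in PB considers the choice of costs [11] and the merging of proposals [12]. All three papers analyze given rules, whereas we design a rule and prove limits for all rules. Strategic entry in single-winner elections goes back to Dutta et al. [8]. Agents who hide their items also appear in knapsack [13] and kidney exchange [1] mechanisms, where the objective is total value and not proportionality. Peters [19] showed that proportionality conflicts with strategyproofness for the voters.

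The closest technical precedents concern changing sets of candidates. Do et al. [6] showed that the best approximation of EJR [2] in online committee elections is asymptotically $H(k)$. Proposition 4.1 is a version of their algorithm in which a proposer's projects arrive together. Theorem 4.2 shows that submission-proofness does not inherit this logarithmic barrier. Dong and Peters [7] maintain proportional committees as candidates join and leave. Oh and Peters [18] show that justified representation is incompatible with requiring that the remaining winners stay elected when some winners resign. This is close to submission-proofness for deterministic blind rules, while Theorem 5.2 also covers lotteries and all constant approximations.

Approximate cores based on Nash welfare were studied by Fain et al. [9]. MES gives a logarithmic approximation of the core [20], and Munagala et al. [17] obtained a constant one. More recently, Becker et al. [4] proved that the core of an approval-based committee election is nonempty, and Skowron [21] obtained the core up to one project for additive utilities. None of these results concerns the proposers' incentives. Theorem 5.1 shows that the exact guarantees cannot be made submission-proof.

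Our construction borrows several tools. Setting one group's prices from another group's reports comes from random sampling auctions [15]. The exchange of roles in Lemma 4.7(d) follows the sampling lemma of Gärtner and Welzl [14]. Recursing on unsatisfied voters is the iterated rounding of Jiang et al. [16], also used in [17].

## 7 Conclusion

For additive utilities, a randomized rule that knows who proposed each project can make full submission dominant while losing only a constant factor in proportionality. Some loss is unavoidable, and no blind rule keeps it bounded.

Several questions remain. The best factor lies between 1.01 and our very large constant, and a small one would make the approach relevant in practice. For deterministic rules in the multiwinner setting, we only know that the best factor for EJR+ lies between 1.01 and $H(k)$. Our rule need not exhaust the budget, and it does not protect against proposers who collude or use several identities. Finally, Theorem 5.2 concerns dominant strategies, and we leave open whether a blind proportional rule can always admit a pure equilibrium.

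## References

1. I. Ashlagi, F. Fischer, I. Kash, A. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior*, 2015.
2. H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
3. H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, P. Skowron. On the complexity of extended and proportional justified representation. AAAI 2018.
4. P. Becker, M. Greger, D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912.
5. M. Brill, J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. EC 2023.
6. V. Do, M. Hervouin, J. Lang, P. Skowron. Online approval committee elections. IJCAI 2022.
7. C. Dong, J. Peters. Proportional multiwinner voting with dynamic candidate sets. ICML 2025.
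8. B. Dutta, M. Jackson, M. Le Breton. Strategic candidacy and voting procedures. *Econometrica*, 2001.
9. B. Fain, K. Munagala, N. Shah. Fair allocation of indivisible public goods. EC 2018.
10. P. Faliszewski, Ł. Janeczko, A. Kaczmarczyk, G. Lisowski, G. Pierczyński. Project submission games in participatory budgeting. arXiv:2508.09741.
11. P. Faliszewski, Ł. Janeczko, A. Kaczmarczyk, G. Lisowski, P. Skowron, S. Szufa. Strategic cost selection in participatory budgeting. arXiv:2407.18092.
12. P. Faliszewski, Ł. Janeczko, G. Lisowski, G. Pierczyński, Z. Pishbin. Strategic merging of project proposals in participatory budgeting. arXiv:2612.10872.
13. I. Feigenbaum, M. Johnson. Selfish knapsack. AAAI 2017.
14. B. Gärtner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
15. A. Goldberg, J. Hartline, A. Karlin, M. Saks, A. Wright. Competitive auctions. *Games and Economic Behavior*, 2006.
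16. Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.
17. K. Munagala, Y. Shen, K. Wang, Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. SODA 2022.
18. Y. Oh, D. Peters. Candidate resignation monotonicity in approval-based committee elections. Preprint, 2026 (cited from memory; no proof here depends on it).
19. D. Peters. Proportionality and strategyproofness in multiwinner elections. AAMAS 2018.
20. D. Peters, G. Pierczyński, P. Skowron. Proportional participatory budgeting with additive utilities. NeurIPS 2021.
21. P. Skowron. Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928.
22. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS 2001.
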